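# Optimal Dataset-Free Weight-Initialization for Early Learning on Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Yasuda, Maeno, and Takahashi initialize a restricted Boltzmann machine (RBM) with Gaussian weights whose variance is tuned, without data, to make the training likelihood grow quickly. We determine how much better any dataset-free initialization can be in the early stage of learning. The RBM has $\{-1,1\}$ variables and is trained by exact gradient flow, in the limit of large layers with fixed size ratio $\alpha$. The mean-square overlap $q_2$ of two data points is assumed to be positive in this limit and no smaller than their mean overlap; the second condition holds for centered data.

On an explicit initial interval of the rescaled time $\tau$, the largest possible gain in log likelihood per visible variable is exactly $\alpha q_2\tau$. It is attained when each hidden variable copies one visible variable. With zero biases, the best Gaussian initialization gains only $(1+O(\tau))\alpha(q_2\tau)^2$, so it can be improved by an unbounded factor. Among all zero-bias initializations with small entries and bounded operator norm, the best gain is of order $\tau^{4/3}$, and orthogonal weights attain this order.

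## 1 Introduction

A restricted Boltzmann machine (RBM) models binary data by coupling a visible layer to a hidden layer [1, 2]. It is trained by gradient ascent on a nonconcave likelihood, so its progress depends on the starting point. For feed-forward networks, rules such as Xavier initialization [3] choose that point without using the data.

Yasuda, Maeno, and Takahashi [4] proposed such a rule for RBMs, measuring learning efficiency by the growth rate of the training likelihood. For $n$ visible and $m=\alpha n$ hidden variables, they use independent Gaussian weights of variance $\beta^2/(n+m)$. They hypothesize that the best $\beta$ maximizes a correlation between the layers. For $\{-1,1\}$ variables, their replica analysis selects $\beta_{\max}^2=\sqrt\alpha+1/\sqrt\alpha$, which they support by experiments against other values of $\beta$. This leaves open how far the rule is from the best dataset-free initialization.

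We answer this question for $\{-1,1\}$ variables and the early stage of exact gradient flow, as $n\to\infty$. Let $q_1$ and $q_2>0$ be the mean and mean-square overlap of two data points. The table shows the best gain in log likelihood per visible variable at a small rescaled time $\tau$, measured from the uniform distribution.

| Class of initializations | Best gain | Attained by |
|---|---|---|
| Gaussian, any fixed $\beta$, zero biases | $(1+O(\tau))\,\alpha(q_2\tau)^2$ | variance $2q_2\tau/n$ |
| Small entries, bounded operator norm, zero biases | order $(q_2\tau)^{4/3}$ | orthogonal weights |
| All, provided $q_1\le q_2$ | exactly $\alpha q_2\tau$ | copy initialization |

Two effects compete. Hidden variables must respond to the visible layer to produce a gradient, but dense weights that create this response also distort the visible distribution. Copying gives the largest response with no distortion.

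Early RBM learning has been studied by mean-field methods [5, 6], and rigorously for a bounded number of hidden variables [7]. Khoo and Pan [8] analyze a variational objective from a Gaussian initialization when $m$ is a high power of $n$. Orthogonal initialization [9] has been used for deep Boltzmann machines [10] and provably helps deep linear networks [11]. Identity initialization has been used for recurrent networks [12]. We know of no earlier sharp bound on RBM likelihood growth over all dataset-free initializations. Averaging over symmetries and expanding initial neurons in the Fourier basis, as we do, is a method from lower bounds for supervised learning [13, 14].

Section 2 defines the problem, and section 3 states and proves the bounds. Section 4 evaluates them on the toy dataset of [4]. Section 5 summarizes the results and their limits. Two longer estimates are proved in the appendices.

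## 2 Restricted Boltzmann Machine

Let $v\in\{-1,1\}^n$ and $h\in\{-1,1\}^m$. The RBM with parameters $\theta=(b,c,W)$ is
$$P_\theta(v,h)\propto\exp(b\cdot v+c\cdot h+v^\top Wh).$$
We write $w_j$ for the $j$th column of $W$, $U$ for the uniform distribution of $v$, and $z$ for a standard Gaussian variable. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

A dataset $D$ is any probability distribution on $\{-1,1\}^n$, for example an empirical one. Define
$$H_\theta(v)=b\cdot v+\sum_j\ln\cosh(c_j+w_j\cdot v),\qquad A_D(\theta)=\mathbb E_DH_\theta,\qquad \Phi(\theta)=\ln\mathbb E_Ue^{H_\theta}.$$
The log likelihood is $L_D=A_D-\Phi-n\ln2$. Both $A_D$ and $\Phi$ are convex, and their partial derivatives lie in $[-1,1]$. We call
$$\mathcal K(\theta):=\frac1n\mathrm{KL}(U\,\|\,P_\theta)=\frac1n\big(\Phi(\theta)-\mathbb E_UH_\theta\big)\ge0$$
the *cost* of $\theta$, where the divergence is taken between visible distributions.

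All parameters are trained by the gradient flow
$$\frac{d\theta}{d\tau}=\frac1n\nabla L_D(\theta),\qquad\theta(0)=\theta_0 .$$
Thus, time $\tau$ corresponds to $\tau/(n\cdot\mathrm{lr})$ updates with a small learning rate $\mathrm{lr}$. Every trajectory satisfies
$$\|\theta(\tau)-\theta_0\|_\infty\le 2\tau/n.\tag{1}$$
A *box* is a set $\{\theta:\|\theta-\theta_0\|_\infty\le C/n\}$ with $C$ fixed. In a box, $|W-W_0|=O(1)$, and the changes of the biases alter $H_\theta$ by $O(1)$.

For independent $v,v'\sim D$, let $R=v\cdot v'/n$ and $\Sigma=\mathbb E_D[vv^\top]$. Set
$$q_1=\mathbb ER,\quad q_2=\mathbb ER^2,\quad q_3=\mathbb E|R|^3,\quad \lambda=\|\Sigma\|/n,\quad q=\max\{q_1,q_2\}.$$
Since $q_1=|\mathbb E_Dv|^2/n$ and $q_2=|\Sigma|^2/n^2$, we have $q_3\le q_2\le q\le\lambda\le1$.

**Standing assumption.** The ratio $\alpha=m/n$ is fixed and $n\to\infty$. The dataset parameters above converge, and the limit of $q_2$ is positive. We use the same symbols for their limits.

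A dataset-free initialization should not know the order or the sign convention of the data coordinates. We therefore let $\theta_0$ have an arbitrary distribution and train on $SD$, where $S$ is a uniformly random signed permutation independent of $\theta_0$. The *gain* is
$$g(\tau):=\ln2+\frac1n\mathbb E\,L_{SD}(\theta(\tau)).$$
Equivalently, one trains on $D$ itself after randomly relabeling the initialization. For a symmetric initialization such as that of [4], the relabeling has no effect.

The *copy initialization* with strength $\omega>0$ has zero biases and weights
$$w_{ij}=\begin{cases}\omega,& j\equiv i\pmod n,\\0,&\text{otherwise.}\end{cases}$$
Its visible distribution is exactly uniform, so its cost is zero.

## 3 Analysis of Learning Efficiency

Define
$$T(\tau)=\frac{e^{2\lambda\tau}-1}{2\lambda},\qquad\tau_0=\frac14\ln\Big(1+\frac{2q}{\lambda}\Big),\qquad\tau_1=\frac1{2\lceil\alpha\rceil\lambda}.$$
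Note that $T(\tau)=\tau+O(\tau^2)$. The initial response of hidden variable $j$ is $f_j^0(v)=\tanh(c_j+w_j\cdot v)$, evaluated at $\theta_0$. For a function with Fourier expansion $f(v)=\sum_I\hat f(I)\prod_{i\in I}v_i$, write $F_k(f)=\sum_{|I|=k}\hat f(I)^2$.

### 3.1 Upper bound for all initializations

**Theorem 1.** *The following hold for every dataset-free initialization, with arbitrary weights and biases.*

*(a) For every $\tau\ge0$, $g(\tau)\le\alpha q\,T(\tau)+o(1)$.*

*(b) For $\tau\le\tau_0$, $g(\tau)\le\alpha q\tau+o(1)$.*

*(c) Suppose that $q_1,q_3<q_2$ and that $g(\tau)\to\alpha q_2\tau$ for some $0<\tau<\tau_0$. Then almost every hidden variable starts as a copy:*
$$\mathbb E\,\frac1m\sum_j\min_{i,\pm}\mathbb E_U(f_j^0\pm v_i)^2\to0 .$$

We first bound the gradient that one hidden variable can receive from the data.

**Lemma 1.** *Let $f(v)=\tanh(c+w\cdot v)$ and $u=|\mathbb E_{SD}[vf(v)]|/\sqrt n$. Uniformly in $c$ and $w$,*
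$$q_2F_1-o(1)\le\mathbb E_Su^2\le q_1F_0+q_2F_1+q_3\sum_{k\ge2}F_k+o(1).$$

*Proof.* We have $u^2=\mathbb E[Rf(Sv)f(Sv')]$ with $v,v'\sim D$. Averaging over signs and then over permutations gives
$$\mathbb E_Su^2=\sum_kF_k\,\mathbb E[RK_k],$$
where $K_k$ is the average of $\prod_{i\in I}v_iv_i'$ over sets $I$ of size $k$. Each $\mathbb E[RK_k]$ is an average of the nonnegative numbers $|\mathbb E_D[v\prod_{i\in I}v_i]|^2/n$. Also, $K_0=1$ and $K_1=R$. This proves the lower bound.

For $k\ge2$, draw the elements of $I$ one at a time. Given the first $k-2$, the last two are within total variation distance $2k/n$ of two independent uniform indices. Hence $|K_k|\le R^2+4k/n$.

The discrete derivative $\partial_if=(f|_{v_i=1}-f|_{v_i=-1})/2$ has constant sign and absolute value at most one. Therefore
$$\sum_kkF_k=\sum_i\mathbb E_U(\partial_if)^2\le\sum_i|\hat f(\{i\})|\le\sqrt n .$$
The terms $4k/n$ thus contribute at most $4/\sqrt n$. ∎

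*Proof of Theorem 1.* We condition on $\theta_0$. All errors below are uniform in $\theta_0$ and on bounded time intervals. Write $A=A_{SD}$ and
$$\bar\theta=\mathbb E_S\theta,\qquad\Delta=\theta-\bar\theta,\qquad V=\mathbb E_S|\Delta|^2,\qquad J=\frac1n\mathbb E_S[\Delta\cdot\nabla A(\theta)].$$
Since $\mathbb E_S\Delta=0$ and $\Phi$ is convex,
$$\mathbb E_S[\Delta\cdot\nabla\Phi(\theta)]=\mathbb E_S[\Delta\cdot(\nabla\Phi(\theta)-\nabla\Phi(\bar\theta))]\ge0 .$$
Consequently,
$$V'\le2J.\tag{2}$$
Next, $\mathbb E_S\Phi(\theta)\ge\Phi(\bar\theta)$, and $\mathbb E_SA(\bar\theta)=\mathbb E_UH_{\bar\theta}$ because $\bar\theta$ does not depend on $S$. With the convexity of $A$, these facts give
$$g\le\frac1n\mathbb E_S[A(\theta)-A(\bar\theta)]-\mathcal K(\bar\theta)\le J.\tag{3}$$

For hidden variable $j$, put
$$x_j=\bar c_j+\bar w_j\cdot v,\qquad f_j=\tanh x_j,\qquad y_j=(w_j-\bar w_j)\cdot v,\qquad d_j=\sqrt n\,|w_j-\bar w_j|,$$
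and let $u_j$ correspond to $f_j$ as in Lemma 1. Then
$$|y_j|\le d_j,\qquad\mathbb E_{SD}y_j^2\le\lambda d_j^2,\qquad\mathbb E_{SD}[y_jf_j]\le d_ju_j,\qquad\frac1n\sum_j\mathbb E_Sd_j^2\le V.$$
By (1), $f_j-f_j^0$ is $O(n^{-1/2})$ in $L^2(U)$, so Lemma 1 may be used with the Fourier weights of $f_j^0$. Equation (1) also bounds the contribution of the biases to $J$:
$$J=\frac1n\sum_j\mathbb E_S\mathbb E_{SD}[y_j\tanh(x_j+y_j)]+O(\tau/n).\tag{4}$$

*(a)* Let $a^2$ bound $n^{-1}\sum_j\mathbb E_Su_j^2$ on $[0,\tau]$. Since $\tanh$ is 1-Lipschitz, (4) gives $J\le a\sqrt V+\lambda V+o(1)$. Integrating (2) yields
$$\sqrt V\le a(e^{\lambda\tau}-1)/\lambda+o(1).$$
Since $(\ln\cosh)''\le1$, equation (3) now gives
$$g\le a\sqrt V+\frac\lambda2V-\mathcal K(\bar\theta)+o(1)\le a^2T(\tau)-\mathcal K(\bar\theta)+o(1).$$
Lemma 1 allows $a^2=\alpha q+o(1)$, which proves (a). If the initial biases vanish, then $F_0(f_j^0)=0$, and we obtain the following bound for later use:
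$$g(\tau)\le\frac{q_2T(\tau)}n\sum_j\mathbb E_U(f_j^0)^2-\mathcal K(\bar\theta)+o(1).\tag{5}$$

*(b)* A hidden variable that is not saturated can change its response during learning, but it receives a weaker initial gradient. We show that the first effect cannot compensate for the second before time $\tau_0$.

Let $p=(e^{4\tau}-1)/2$, so that $p\le q/\lambda\le1$. Drop the index $j$ and put $\nu=\mathbb E_{SD}[1-f^2]$. We claim that, at each time $t\in(0,\tau]$,
$$\mathbb E_{SD}[y\tanh(x+y)]\le\frac{d^2}{2t}+\frac t2(u^2+p\lambda\nu).\tag{6}$$
If $d\ge2t$, the left side is at most $d\le d^2/(2t)$. If $d<2t$, then
$$y\big(\tanh(x+y)-f\big)=(1-f^2)\frac{y\tanh y}{1+f\tanh y}\le(1-f^2)\,|y|\,\frac{e^{2|y|}-1}2\le(1-f^2)\frac{pd^2}{2t}.$$
The Cauchy–Schwarz inequality gives $u^2\le\lambda(1-\nu)\le\lambda(1-p\nu)$. Hence
$$\mathbb E_{SD}[y\tanh(x+y)]-\frac{d^2}{2t}\le du-(1-p\nu)\frac{d^2}{2t}\le\frac{tu^2}{2(1-p\nu)}\le\frac t2(u^2+p\lambda\nu).$$
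(If $p\nu=1$, then $u=0$ and the first inequality suffices.) This proves (6).

Let $q_*=\max\{q_1,q_3,p\lambda\}$ and
$$\Gamma=\frac1n\sum_j\Big[q_2F_1(f_j^0)+q_*\big(1-F_1(f_j^0)\big)\Big]\le\alpha q .$$
Since $\mathbb E_S\nu=1-\sum_kF_k(f)$, Lemma 1, (4), and (6) give
$$J\le\frac V{2t}+\frac t2(\Gamma+o(1)).$$
By (2), $(V/t)'\le\Gamma+o(1)$. By (1), $V/t\to0$ as $t\to0$. Therefore $V\le(\Gamma+o(1))t^2$, and (3) gives $g(\tau)\le\Gamma\tau+o(1)$.

*(c)* Here $q_*<q_2$, so the last bound forces $\mathbb E\,m^{-1}\sum_j(1-F_1(f_j^0))\to0$. If $|f|\le1$ and $F_1(f)\ge1-\delta$, then $\mathbb E_U(f-\operatorname{sgn}f)^2\le\delta$ and $F_1(\operatorname{sgn}f)\ge1-4\delta$. The Friedgut–Kalai–Naor theorem [15] states that a $\{-1,1\}$-valued function with $F_1\ge1-\delta$ differs from some $\pm v_i$ with probability $O(\delta)$. Averaging over $j$ proves (c). ∎

The sum $\sum_jF_1(f_j^0)$ equals $\sum_{i,j}\mathbb E[v_ih_j]^2$ when $v$ is uniform and $h$ is drawn conditionally on $v$. Thus, under the hypotheses of (c), an optimal initialization must asymptotically maximize this squared layer correlation. This is a version of the hypothesis of [4].

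### 3.2 Copy initialization

**Theorem 2.** *For the copy initialization, the following hold.*

*(a) If $\omega\to\infty$ with $n$, however slowly, then $g(\tau)\to\alpha q_2\tau$ for $\tau\le\tau_1$.*

*(b) If $\omega$ is fixed, then $g(\tau)\ge\alpha q_2\tau\tanh^2\omega-o(1)$ whenever $2\sqrt\alpha(\lceil\alpha\rceil+1)\tau<1$.*

*In particular, if $q_1\le q_2$ and $\tau\le\min\{\tau_0,\tau_1\}$, the largest limiting gain of any dataset-free initialization is exactly $\alpha q_2\tau$.*

The main step is to show that the model term $\nabla\Phi$ stays negligible. Call a random vector $x\in\mathbb R^N$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{a\cdot x}\le e^{\kappa|a|^2/2}$ for all $a$.

**Lemma 2.** *If $x$ is $\kappa$-sub-Gaussian and $B$ is symmetric with $\kappa\|B\|<1$, then*
$$\big|\ln\mathbb Ee^{x^\top Bx/2}\big|\le\frac{\kappa\sqrt N\,|B|}{2(1-\kappa\|B\|)}.$$

*Proof.* Let $\tilde B=(B^2)^{1/2}$, so that $\operatorname{tr}\tilde B\le\sqrt N|B|$. The Hubbard–Stratonovich transformation gives $\mathbb Ee^{x^\top\tilde Bx/2}\le\det(I-\kappa\tilde B)^{-1/2}$, which yields the upper bound. The lower bound follows from Jensen's inequality and $\mathbb E[xx^\top]\preceq\kappa I$. ∎

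Call $\theta_0$ *flat up to radius $r$* if, for every box and every $r'<r$, we have $\Phi(\theta)=\Phi(\theta_0)+o(n)$ uniformly on the part of the box where $\|W-W_0\|\le r'$. On these sets,
$$|\nabla\Phi(\theta)|=o(n).\tag{7}$$
Indeed, for small fixed $\varepsilon>0$, the point $\theta+\varepsilon\nabla\Phi(\theta)/n$ lies in another such set. Convexity then gives
$$\varepsilon|\nabla\Phi|^2/n\le\Phi(\theta+\varepsilon\nabla\Phi/n)-\Phi(\theta)=o(n).$$

**Lemma 3.** *Fix $\kappa$ and $\tau$ with $2\kappa\sqrt\alpha\,\tau<1$. If $(v,h)$ is $\kappa$-sub-Gaussian under $P_{\theta_0}$, then, conditionally on $\theta_0$ and uniformly in it,*
$$g(\tau)\ge\frac{q_2\tau}n\sum_jF_1(f_j^0)-\mathcal K(\theta_0)-o(1).$$

*Proof.* In a box,
$$\Phi(\theta)-\Phi(\theta_0)=\ln\mathbb E_{P_{\theta_0}}e^{v^\top(W-W_0)h}+O(1).$$
By Lemma 2, $\theta_0$ is flat up to radius $1/\kappa$. By (1), the trajectory has $\|W-W_0\|\le2\sqrt\alpha\tau$. Hence (7) gives $\theta'=\gamma+o(1)$ in Euclidean norm, where $\gamma=\nabla A/n$ is bounded.

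The Hessian of $A$ is positive semidefinite with norm at most $n+1$. Thus
$$(|\gamma|^2)'=\frac2n\gamma^\top\nabla^2A\,\theta'\ge-o(1),\qquad (L/n)'=|\theta'|^2\ge|\gamma(0)|^2-o(1).$$
Finally, $g(0)=-\mathcal K(\theta_0)$, and Lemma 1 gives $\mathbb E_S|\gamma(0)|^2\ge q_2n^{-1}\sum_jF_1(f_j^0)-o(1)$. ∎

*Proof of Theorem 2.* *(a)* Write $W_0=\omega\Pi$, where $\|\Pi\|^2\le\lceil\alpha\rceil$. For bounded $y$,
$$\ln\cosh(\omega v_i+y)=\ln\cosh\omega+v_iy+o(1),\qquad \tanh(\omega v_i+y)=v_i+o(1).$$
Therefore, uniformly in a box,
$$H_\theta(v)=m\ln\cosh\omega+v^\top(W-W_0)\Pi^\top v+o(n),\qquad|\nabla_WA-\Sigma_S\Pi|=o(n),$$
where $\Sigma_S=S\Sigma S^\top$. Apply Lemma 2 to $v\sim U$ with $\kappa=1$. It shows that $\theta_0$ is flat up to radius $r=1/(2\sqrt{\lceil\alpha\rceil})$.

For $\tau<\tau_1$, choose $r'$ with $\tau\lambda\sqrt{\lceil\alpha\rceil}<r'<r$. As long as $\|W-W_0\|\le r'$, equation (7) gives $W'=\Sigma_S\Pi/n+o(1)$ in Frobenius norm. The operator norm of this velocity is at most $\lambda\sqrt{\lceil\alpha\rceil}+o(1)$. Hence the radius $r'$ is not reached by time $\tau$.

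The velocity of the biases has norm $o(1)$. Thus $L/n$ increases from $-\ln2$ by $\tau|\Sigma_S\Pi|^2/n^2+o(1)$. Since $\mathbb E_S|\Sigma_S\Pi|^2=\alpha|\Sigma|^2$, the claim follows. It extends to $\tau=\tau_1$ because $g$ is Lipschitz, uniformly in $n$.

*(b)* The initial RBM consists of independent, sign-symmetric blocks of at most $\lceil\alpha\rceil+1$ variables. It is therefore $(\lceil\alpha\rceil+1)$-sub-Gaussian. Apply Lemma 3 with $\mathcal K(\theta_0)=0$ and $F_1(f_j^0)=\tanh^2\omega$. ∎

### 3.3 Gaussian initialization

Let the biases be zero and the weights be independent centered Gaussians of variance $s^2/n$. In the notation of [4], $s^2=\beta^2/(1+\alpha)$, and $\beta_{\max}$ corresponds to $s=\alpha^{-1/4}$. Put $\rho_s=\mathbb E\tanh^2(sz)$.

**Theorem 3.** *For this initialization, with $T=T(\tau)$, the following hold.*

*(a) For every fixed $\beta>0$, $g(\tau)\le\alpha(q_2T)^2+o(1)$ whenever $\alpha(q_2T)^2<\min\{1/4,\alpha\}$.*

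*(b) For $0<\beta\le\beta_{\max}$ and every $\tau$,*
$$g(\tau)\le\alpha\Big(q_2T\rho_s-\frac{s^2}2+\mathbb E\ln\cosh(sz)\Big)+o(1).$$

*(c) For sufficiently small $\tau$, the choice $s^2=2q_2\tau$ gives $g(\tau)\ge\alpha(q_2\tau)^2(1-8q_2\tau)-o(1)$.*

The next lemma, proved in Appendix A, shows that early learning cannot remove the cost of Gaussian weights. It also applies in the spin-glass phase $\beta>\beta_{\max}$.

**Lemma 4.** *For $s>0$, $0<t<\alpha^{-1/4}$, and every box $\mathcal B$,*
$$\mathbb E\inf_{\theta\in\mathcal B}\mathcal K(\theta)\ge\alpha\big(\Psi(s,t)-\eta(t)\big)-o(1),$$
*where*
$$\Psi(s,t)=\mathbb E\ln\frac{\cosh(s(z+t))}{\cosh(sz)},\qquad\eta(t)=\mathbb E\ln\cosh(t(z+t))-\frac{t^2}2 .$$

*Proof of Theorem 3.* Equation (5) and Lemma 4 give
$$g(\tau)\le\alpha\big(q_2T\rho_s-\Psi(s,t)+\eta(t)\big)+o(1).\tag{8}$$
Letting $t\uparrow s$ proves (b).

*(a)* Gaussian integration by parts and the identity $\mathbb E\tanh(t^2+tz)=\mathbb E\tanh^2(t^2+tz)$ give
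$$\frac{d\eta}{d(t^2)}=\frac12\mathbb E\tanh(t^2+tz)\le\frac{t^2}2 .$$
Thus $\eta(t)\le t^4/4$. The symmetry of $z$ and the concavity of the logarithm give
$$\Psi(s,t)=\frac12\mathbb E\ln\Big(1+\frac{\sinh^2(st)}{\cosh^2(sz)}\Big)\ge(1-\rho_s)\ln\cosh(st).$$
For $t^2\le2$,
$$\ln\cosh(st)\ge\sqrt{1+s^2t^2}-1\ge\frac{t^2}2\big(\sqrt{1+2s^2}-1\big).$$
The first inequality follows by integrating $\tanh x\ge x/\sqrt{1+x^2}$, and the second by concavity. Moreover,
$$1-\rho_s\ge\mathbb Ee^{-s^2z^2}=(1+2s^2)^{-1/2}.$$
Together these yield $\Psi(s,t)\ge t^2\rho_s/2$. The hypothesis permits $t^2=2q_2T$ in (8). The terms containing $\rho_s$ then cancel, which proves (a).

*(c)* We use [16, Theorem 1 and Remark 14]: an Ising measure proportional to $\exp(x^\top Bx/2+a\cdot x)$, with $0\preceq B\prec I$ and any field $a$, has covariance at most $(1-\|B\|)^{-1}I$.

If $\|W_0\|\le1/4$, adding $I/4$ to the interaction matrix of $(v,h)$ puts the RBM in this form with $\|B\|\le1/2$. With zero biases its mean vanishes, so integrating the covariance bound twice shows that it is 2-sub-Gaussian.

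For $f=\tanh(w\cdot v)$, the inequality $x\tanh x\ge x^2-x^4/3$ gives
$$|w|\sqrt{F_1(f)}\ge\mathbb E_U[(w\cdot v)f]\ge|w|^2-|w|^4 .$$
Hence $F_1(f)\ge|w|^2-2|w|^4$. Now consider any zero-bias initialization with $\|W_0\|\le1/4$ with probability tending to one, and with identically distributed column norms converging to $s$. For $\tau<1/(4\sqrt\alpha)$, Lemma 3 gives
$$g(\tau)\ge\alpha q_2\tau(s^2-2s^4)-\mathbb E\mathcal K(\theta_0)-o(1).\tag{9}$$
On the exceptional event, we have used only that the likelihood does not decrease.

For Gaussian weights, $\|W_0\|\to s(1+\sqrt\alpha)$ in probability, so (9) applies when $s$ is small. Jensen's inequality gives
$$\mathbb E\mathcal K(\theta_0)\le\alpha\big(s^2/2-\mathbb E\ln\cosh(sz)\big)\le\alpha s^4/4 .$$
Substituting $s^2=2q_2\tau$ proves (c). ∎

### 3.4 Dense initialization

Correlations among the weights can reduce the cost, but they cannot close the gap while the matrix stays dense. Call an initialization *$M$-dense* if its biases vanish, $\|W_0\|\le M$ with probability tending to one, and $\max_{i,j}|w_{ij}|\to0$ in probability. No independence is assumed. Gaussian, uniform, random orthogonal, and Hadamard weights at their usual scales are examples.

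For the *orthogonal initialization*, let $n'=\min\{n,m\}$, and let $O$ be a uniformly random $n'\times m$ matrix with orthonormal rows. The first $n'$ rows of $W_0$ are $s\sqrt{m/n'}\,O$, and all other parameters vanish.

**Theorem 4.** *(a) There is a constant $C=C(M,\alpha)$ such that every $M$-dense initialization satisfies $g(\tau)\le C(q_2\tau)^{4/3}+o(1)$ for $\tau\le1$.*

*(b) For sufficiently small $\tau$, the orthogonal initialization with $s^6=q_2\tau$ satisfies $g(\tau)\ge\frac\alpha2(q_2\tau)^{4/3}-o(1)$.*

Part (a) rests on a deterministic estimate, proved in Appendix B.

**Lemma 5.** *There are $c_0,C_0>0$, depending only on $M$ and $\alpha$, with the following property. If the biases vanish, $\|W\|\le M$, and $\max|w_{ij}|\le\varepsilon$, then*
$$\mathcal K(\theta)\ge\frac{c_0}n\sum_j|w_j|^8-C_0\varepsilon .$$

*Proof of Theorem 4.* *(a)* With probability tending to one, (1) shows that $\bar W$ has norm at most $M+2\sqrt\alpha$ and entries $o(1)$. Its column norms differ from the initial ones by $o(1)$, and the biases of $\bar\theta$ change the cost by $O(1/n)$. Since $\mathbb E_U(f_j^0)^2\le|w_j|^2$, equation (5) and Lemma 5 give
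$$g(\tau)\le\frac1n\sum_j\big(q_2T|w_j|^2-c_0|w_j|^8\big)+o(1).$$
Maximize each summand over $|w_j|$ and use $T\le e^2\tau$. The exceptional event contributes at most $o(1)$ by Theorem 1(a).

*(b)* Let $\psi(x)=\ln\cosh(sx)-s^2x^2/2$. This function decreases in $|x|$ and satisfies $-s^4x^4/12\le\psi\le0$. For fixed $v$, the vector $\zeta=W_0^\top v/s$ is uniform on the sphere of radius $\sqrt m$. The quadratic part of $H_{\theta_0}$ is therefore constant, and Jensen's inequality gives
$$n\,\mathbb E\mathcal K(\theta_0)\le\ln\mathbb Ee^{\sum_j\psi(\zeta_j)}-m\,\mathbb E\psi(\zeta_1).$$

Write $\zeta=\sqrt m\,Z/|Z|$ with $Z$ a standard Gaussian vector. The event $|Z|\le\sqrt m$ is independent of $\zeta$, has probability tending to $1/2$, and implies $\psi(\zeta_j)\le\psi(Z_j)$ for every $j$. Also, $\mathbb E\psi(\zeta_1)\to\mathbb E\psi(z)$. Consequently,
$$\mathbb E\mathcal K(\theta_0)\le\alpha\big(\ln\mathbb Ee^{\psi(z)}-\mathbb E\psi(z)\big)+o(1)\le\frac\alpha2\mathbb E\psi(z)^2+o(1)\le\frac38\alpha s^8+o(1).$$
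The column norms converge to $s$, and $\|W_0\|=s\sqrt{\max\{1,\alpha\}}\le1/4$ for small $\tau$. Equation (9) gives $g\ge\alpha s^8(5/8-2s^2)-o(1)$. Since $s\le1/4$, this proves (b). ∎

## 4 Numerical Example

We first translate the bounds into learning times. Suppose that $\alpha$ is an integer and $q_1\le q_2$, and fix a target gain $0<g_*<\min\{1/4,\,q_2/(2\lambda)\}$.

- The copy initialization with $\omega\to\infty$ reaches $g_*$ at time $g_*/(\alpha q_2)$.
- No dataset-free initialization is faster by more than a factor $1+1/(2\alpha)$. This follows from Theorem 1(a) and $x/\ln(1+x)\le1+x/2$.
- Every zero-bias Gaussian initialization needs $T(\tau)\ge\sqrt{g_*/\alpha}/q_2$. As $g_*/\alpha\to0$, it is slower than copying by a factor of at least $(1-o(1))\sqrt{\alpha/g_*}$.

The toy dataset of [4] is generated from two orthogonal patterns and their negatives by flipping each element with probability $0.15$. Let $D$ be this generating distribution and let $n\to\infty$. Then $q_1=0$, $\lambda=0.245$, and $q_2=2\lambda^2$.

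Take $\alpha=1$, where $\beta_{\max}$ gives Xavier initialization. Copying is exactly optimal up to $\tau_0\approx0.17$, and its gain stays linear up to $\tau_1\approx2.04$. At $\tau_1$, the theorems give the following values.

| Initialization | Limiting gain at $\tau_1$ |
|---|---|
| Gaussian, $\beta=\beta_{\max}$ | at most $0.041$ |
| Gaussian, any fixed $\beta$ | at most $0.178$ |
| Copy, $\omega\to\infty$ | $0.245$ |

The first row uses the numerical integrals $\mathbb E\tanh^2z\approx0.3943$ and $\mathbb E\ln\cosh z\approx0.3746$. The entropy of $D$ limits the gain of any model, at any time, to about $0.270$. Thus, when copying has obtained about 90% of the possible gain, $\beta_{\max}$ has obtained at most about 15%.

## 5 Summary and Future Studies

For large $\{-1,1\}$ RBMs under exact gradient flow, and datasets with $q_2>0$ and $q_1\le q_2$, we found the best early likelihood gain of any dataset-free initialization. It is linear in time and is attained by copying. With zero biases, the best exponent is $4/3$ for dense weights and $2$ for Gaussian weights.

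Three issues remain. First, the results concern early gradient flow at a common learning rate. The experiments of [4] use Adam, finite sizes, and many epochs, so the two sets of findings do not conflict. We make no claim about the final likelihood.

Second, a large $\omega$ slows blocked Gibbs sampling. Theorem 2(b) shows that $\omega=2$ already gives more than 92% of the optimal initial rate, but the best choice under a sampling budget is unknown.

Third, we have not determined the optimum for $\{0,1\}$ hidden variables, for datasets with $q_1>q_2$, or for dense weights with nonzero biases. The sharp constant in Theorem 4 is also open.

## Appendix A: Cost of Gaussian Weights

We prove Lemma 4 by using a high-temperature RBM as a trial distribution. The annealed region of the bipartite model is known [17], and comparison with a planted distribution is a standard method [18]. We include the estimates that we need.

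Write $W_0=sG/\sqrt n$, where $G$ has independent standard Gaussian entries. Let $H_t$, $\Phi_t$, and $P_t$ refer to the zero-bias RBM with weights $tG/\sqrt n$. Put $Z_t=e^{\Phi_t}$, so that $\mathbb EZ_t=e^{mt^2/2}$.

Let $\langle\cdot\rangle$ denote the average over two independent samples of $P_t$, with normalized overlaps $R_{\mathrm v}$ and $R_{\mathrm h}$. For $0<\varepsilon<1-\alpha t^4$,
$$\frac{\mathbb E\big[Z_t^2\langle e^{\varepsilon nR_{\mathrm v}^2/2}\rangle\big]}{(\mathbb EZ_t)^2}=\mathbb E_{\rm unif}\,e^{mt^2R_{\mathrm v}R_{\mathrm h}+\varepsilon nR_{\mathrm v}^2/2}\le\mathbb E_{\rm unif}\,e^{(\alpha t^4+\varepsilon)nR_{\mathrm v}^2/2}\le\frac1{\sqrt{1-\alpha t^4-\varepsilon}}.\tag{10}$$
By the Paley–Zygmund inequality, $Z_t\ge\mathbb EZ_t/2$ with probability bounded away from zero. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi_t\le mt^2$. Hence
$$\delta:=mt^2/2-\mathbb E\Phi_t=O(\sqrt n).$$
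Jensen's inequality applied to (10) gives $\varepsilon n\mathbb E\langle R_{\mathrm v}^2\rangle/2\le2\delta+O(1)$. Thus $\mathbb E\langle R_{\mathrm v}^2\rangle\to0$.

The Gibbs variational principle gives, for every $\theta$,
$$n\mathcal K(\theta)\ge\mathbb E_{P_t}[H_\theta-H_t]+\Phi_t-\mathbb E_UH_\theta .\tag{11}$$
Uniformly in the box, $\mathbb E_UH_\theta=\mathbb E_UH_s+O(\sqrt n)$. By convexity,
$$\mathbb E_{P_t}H_\theta\ge\mathbb E_{P_t}H_s-|W-W_0|\,\big|\mathbb E_{P_t}[v(f^0)^\top]\big|-O(1),$$
where $f^0$ is the vector of initial responses. Here $|W-W_0|=O(1)$ and
$$\big|\mathbb E_{P_t}[v(f^0)^\top]\big|^2\le nm\langle|R_{\mathrm v}|\rangle.$$
We may therefore replace $H_\theta$ by $H_s$ in (11). The loss is uniform over the box and has expectation $o(n)$.

Let $Q$ be the joint law of $G$ and $v\sim P_t$. Let $Q^*$ have density $e^{H_t(v)-mt^2/2}$ with respect to the law of independent Gaussian $G$ and uniform $v$. Then $\mathrm{KL}(Q\|Q^*)=\delta$.

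Under $Q^*$, the coordinates of $G^\top v/\sqrt n$ are independent, each distributed as $z+t$ times a random sign. The function $X=H_s-H_t$ is a sum of even Lipschitz functions of these coordinates. After centering, it is sub-Gaussian with parameter $O(n)$. The entropy inequality thus gives
$$|\mathbb E_QX-\mathbb E_{Q^*}X|=O(\sqrt{n\delta})=o(n).$$
Finally,
$$\mathbb E_{Q^*}X=m\,\mathbb E\ln\frac{\cosh(s(z+t))}{\cosh(t(z+t))},\qquad\mathbb E\Phi_t=\frac{mt^2}2-o(n),\qquad\mathbb E\,\mathbb E_UH_s=m\,\mathbb E\ln\cosh(sz).$$
Substitution into (11) proves Lemma 4. ∎

## Appendix B: Cost of Dense Weights

We prove Lemma 5 by fixing a random half of the visible variables and biasing the others toward their local fields. This device appears in work on constraint satisfaction [19]. The point specific to RBMs is that the quartic terms of $\ln\cosh$ all have the same sign and cannot cancel.

All constants depend only on $M$ and $\alpha$. We may assume that $\varepsilon$ is small, since otherwise the claim holds with a large $C_0$. The rows and columns of $W$ have norm at most $M$. By the Schur test, the matrix $(w_{ij}^2)$ has operator norm at most $M^2$.

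**Trial distribution.** Let $\phi=\ln\cosh$ and $\phi_t(y)=\mathbb E\phi(y+\sqrt t\,z)$. Each $\phi_t$ is convex, $0\le\partial_t\phi_t\le1/2$, and its derivatives in $y$ of each positive order are bounded uniformly in $t$. Let $U_\mu$ be the product distribution with mean $\mu$. Since $\sum_i|w_{ij}|^3\le\varepsilon M^2$, Lindeberg replacement gives
$$\mathbb E_{U_\mu}\phi(w_j\cdot v)=\phi_t(w_j\cdot\mu)+O(\varepsilon),\qquad t=\sum_iw_{ij}^2(1-\mu_i^2).\tag{12}$$

Let the $x_i$ be independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Then $\mathbb E_xU_x=U$. Define
$$\varphi_j=\phi_{|w_j|^2/2},\qquad\ell_i(x)=\sum_jw_{ij}\,\varphi_j'(w_j\cdot x).$$
Let $\mu(x)\in[-1,1]^n$ be supported on $\{i:x_i=0\}$. Jensen's inequality and the Gibbs variational principle give
$$\Phi\ge\mathbb E_x\ln\mathbb E_{U_x}e^{H}\ge\mathbb E_x\big[\mathbb E_{U_{x+\mu}}H-|\mu|^2\big].$$

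For the mean $x+\mu$, the variance in (12) is
$$\sum_iw_{ij}^2(1-x_i^2)-\sum_iw_{ij}^2\mu_i^2 .$$
The first sum differs from $|w_j|^2/2$ by $O(\varepsilon)$ in $L^1$. Use (12) and the convexity of $\varphi_j$ to bound $\mathbb E_{U_{x+\mu}}H$ from below. Use (12) with mean $x$ to evaluate $\mathbb E_UH$. Subtracting gives
$$n\mathcal K\ge\mathbb E_x\big[\ell\cdot\mu-(1+M^2/2)|\mu|^2\big]-O(\varepsilon n).\tag{13}$$

**Choice of the means.** Let $\mathbb E_i$ denote expectation given $x_i=0$. Since $\ell_i$ is odd, $\mathbb E_i\ell_i=0$. Changing $x_k$ changes $\ell_i$ by at most
$$2\Big|\sum_jw_{kj}w_{ij}\varphi_j''(w_j\cdot x)\Big|+C\sum_jw_{kj}^2|w_{ij}| .$$
The two operator-norm bounds show that the sum over $k$ of the squares of these quantities is bounded. The Efron–Stein inequality gives $\mathbb E_i\ell_i^2\le C$.

Let $p_i$ be the orthogonal projection of $\ell_i$, under $\mathbb E_i$, onto the span of the monomials $x_I=\prod_{k\in I}x_k$ with $|I|=3$ and $i\notin I$. Bonami's lemma [20, Section 9.1] states that $\mathbb Ep^4\le9^d(\mathbb Ep^2)^2$ for a multilinear polynomial $p$ of degree $d$ in independent symmetric variables with $\mathbb Ex_k^4\le9(\mathbb Ex_k^2)^2$. Hence $\mathbb E_i[|\ell_i|p_i^2]\le C\,\mathbb Ep_i^2$.

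Choose $\mu_i=\xi p_i\mathbf 1\{x_i=0,\ \xi|p_i|\le1\}$, where $\xi>0$. Then
$$\mathbb E[\ell_i\mu_i]\ge\frac\xi2\big(\mathbb Ep_i^2-\xi\,\mathbb E_i[|\ell_i|p_i^2]\big),\qquad\mathbb E\mu_i^2\le\frac{\xi^2}2\mathbb Ep_i^2 .$$
For a sufficiently small constant $\xi$, equation (13) yields a constant $c_1>0$ with
$$n\mathcal K\ge c_1\sum_i\mathbb Ep_i^2-O(\varepsilon n).\tag{14}$$

**Quartic terms.** For smooth $\psi$ and $Y$ uniform on $[-1,1]$,
$$\mathbb E[x_k\psi(y+wx_k)]=\frac w2\,\mathbb E\psi'(y+wY).$$
Apply this identity three times. For a quadruple $\mathbf i=(i_1,i_2,i_3,i_4)$ of distinct indices, with $w_{\mathbf ij}=\prod_{l=1}^4w_{i_lj}$, we obtain
$$\mathbb E_{i_1}[x_{i_2}x_{i_3}x_{i_4}\ell_{i_1}]=\frac18\sum_jw_{\mathbf ij}\,(a_j+e_{\mathbf ij}),$$
where
$$a_j=\mathbb E\varphi_j^{(4)}(w_j\cdot x),\qquad|e_{\mathbf ij}|\le C\sum_{l=1}^4w_{i_lj}^2 .$$
The error is of second order because it comes from replacing four centered variables by other centered variables. Since $\mathbb Ex_I^2=1/8$,
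$$\sum_i\mathbb Ep_i^2=\frac1{48}\sum_{\mathbf i\ \text{distinct}}\Big(\sum_jw_{\mathbf ij}(a_j+e_{\mathbf ij})\Big)^2.\tag{15}$$
Minkowski's inequality, applied in three of the four indices, bounds the error part:
$$\sum_{\mathbf i\ \text{distinct}}\Big(\sum_jw_{\mathbf ij}e_{\mathbf ij}\Big)^2\le CM^6\sum_i\Big(\sum_j|w_{ij}|^3\Big)^2=O(\varepsilon^2n).$$

Lindeberg replacement gives $a_j=\mathbb E\phi^{(4)}(|w_j|z)+O(\varepsilon)$. The continuous function $s\mapsto\mathbb E\phi^{(4)}(sz)$ equals $-2$ at $s=0$. For $s>0$, it equals $s^{-1}\mathbb E[z\phi'''(sz)]$, which is negative because $\phi'''=-2\tanh/\cosh^2$. Therefore $a_j\le-c_2<0$ for all $j$. Summing over all quadruples gives
$$\sum_{\mathbf i}\Big(\sum_ja_jw_{\mathbf ij}\Big)^2=\sum_{j,k}a_ja_k(w_j\cdot w_k)^4\ge c_2^2\sum_j|w_j|^8 .$$
The quadruples with a repeated index contribute at most
$$6\sum_{j,k}a_ja_k(w_j\cdot w_k)^2\sum_iw_{ij}^2w_{ik}^2\le C\varepsilon^2|W^\top W|^2=O(\varepsilon^2n).$$
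Insert these estimates into (15), using $(a+e)^2\ge a^2/2-e^2$. Equation (14) then proves Lemma 5. ∎
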